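\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mis}{\operatorname{M}}
\newcommand{\Reg}{\operatorname{R}}
\newcommand{\Cost}{\operatorname{C}}
\newcommand{\Dim}{\operatorname{D}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\score}{\operatorname{score}}

\title{Predictability Characterizes When Every VC Class\\ Is Online Learnable}
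\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raman and Tewari showed that every offline learnable class is online learnable when almost all future examples can be predicted exactly. We determine how much predictability is needed. To each class $\Zcal$ of example streams we attach a number $\Cost(T,\Zcal)$, the optimal cost of a forecasting game that involves no labels and no hypotheses. Every class of VC dimension $d$ can be learned on $\Zcal$ with at most $4d\Cost(T,\Zcal)$ mistakes, and some class of thresholds forces $\Omega(\Cost(T,\Zcal))$ mistakes. We deduce that all VC classes are online learnable on $\Zcal$ if and only if most examples can be forecast with a probability that decays subexponentially in the lead time. The mistake bounds extend to unbounded label spaces, and to examples drawn from a sequence of announced distributions that obeys an arbitrary constraint. In the agnostic setting, we give upper and lower bounds on the regret that differ by a factor $O(\sqrt d\log^2T)$.
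\end{abstract}

\section{Introduction}

Online classification is a game of $T$ rounds between Nature and a learner. On round $t$, the learner sees an example $x_t\in\Xcal$, guesses its label, and is then told the true label $y_t\in\Ycal$. It aims to make few more mistakes than the best member of a hypothesis class $\Hcal\subseteq\Ycal^\Xcal$. The game is \emph{realizable} if some member of $\Hcal$ makes no mistakes, and \emph{agnostic} if there is no such promise.

When Nature is unrestricted, learnability is governed by the Littlestone dimension \citep{Lit88,BPS09}, which is infinite even for thresholds on a line. In the \emph{offline}, or transductive, game the examples are announced in advance, and finite VC dimension suffices \citep{BKM97,HMS23}. Much work seeks restrictions on Nature that close this gap. One is smoothness: each example is drawn from a distribution of bounded density \citep{HRS24,BDGR22}. Another is predictability: \citet{RT24} restrict the stream to a class $\Zcal$ on which some forecaster names all but $o(T)$ examples exactly.

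Neither restriction is necessary. An adversarial walk on the integers is not smooth, and its next step cannot be predicted. Yet it stays among $O(T)$ known points, so every VC class is learnable on it. \citet{BSR26} found the exact condition for \emph{memoryless} restrictions, where Nature has the same menu of distributions on every round. Predictability, however, is about how the past restricts the future. This leaves the following question.
\begin{center}
\emph{On which stream classes is every VC class online learnable, and at what rate?}
\end{center}

We answer it with a more tolerant forecasting game. The Predictor puts weights on examples, and each example that arrives must end up with weight at least one. For one bit, the Predictor may double all of its weights and then distribute one new unit of weight. Let $\Cost(T,\Zcal)$ be the number of bits it needs. Our contributions are as follows.
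\begin{itemize}
\item[(1)] For every stream class and horizon, $\Cost(T,\Zcal)$ equals the minimax number of mistakes for the hardest class of thresholds, up to universal constants. Any other class is harder by at most a factor proportional to its offline dimension, which for binary labels is the VC dimension (Theorem~\ref{thm:rates}).
\item[(2)] Offline learnability implies online learnability on $\Zcal$ \emph{if and only if} $\Cost(T,\Zcal)=o(T)$. In the setting of \citet{RT24}, this says that for every $\delta>0$, most examples receive probability at least $2^{-\delta\ell}$ from a forecast made $\ell\ge1/\delta$ rounds earlier (Theorem~\ref{thm:char}).
\item[(3)] A scale-sensitive version of the cost determines the agnostic regret of the hardest class of thresholds up to $O(\log^2T)$. A class of offline dimension $d$ costs at most a further factor $\sqrt d$ (Theorem~\ref{thm:agn}).
\end{itemize}
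We prove these results in a model where Nature announces a distribution on each round, subject to any constraint on the whole sequence. For memoryless constraints, the condition $\Cost(T,\Zcal)=o(T)$ becomes the generalized smoothness of \citet{BSR26}. Thus predictability and smoothness are cases of one condition.

Most of the work lies in the converse, where we must build a hard hypothesis class from the mere absence of a good Predictor. We write the forecasting game as a linear program and round its dual solution to a random tree code. The main text treats the realizable setting, and Appendix~\ref{app:agn} treats the agnostic one. Appendix~\ref{app:related} discusses related work and the sources of our techniques.

\section{Preliminaries}

We write $z_{1:t}$ for $(z_1,\dots,z_t)$, $|\nu|$ for the total mass of a measure $\nu$, and $\log$ for $\log_2$. For sequences, $u\preceq v$ means that $u$ is a prefix of $v$. The label space $\Ycal$ may be infinite.

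\subsection{Online Classification}

Let $\Scal$ be a set of \emph{states}, where each state $s$ carries a distribution $\mu_s$ on $\Xcal$. A \emph{stream class} is a set $\Zcal$ of finite sequences of states. We write $\Zcal_T$ for its sequences of length $T$, and assume that this set is nonempty. On round $t$, Nature announces a state $s_t$ such that $s_{1:t}$ extends to a member of $\Zcal_T$. An example $x_t$ is drawn from $\mu_t:=\mu_{s_t}$ and shown to both players. The learner and Nature then simultaneously choose $\hat y_t$ and $y_t$. Both may adapt to the past. Throughout,
\[
m_t:=\mu_1+\dots+\mu_t .
\]
Let $\Reg(T,\Hcal,\Zcal)$ be the minimax value of
\[
\E\Bigl[\sum_{t=1}^T\one\{\hat y_t\ne y_t\}-\min_{h\in\Hcal}\sum_{t=1}^T\one\{h(x_t)\ne y_t\}\Bigr],
\]
and let $\Mis(T,\Hcal,\Zcal)$ be the same value when Nature must keep the labels realizable. The pair $(\Hcal,\Zcal)$ is agnostic or realizable \emph{online learnable} if the corresponding value is $o(T)$.

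We speak of \emph{point streams} when $\Scal=\Xcal$ and $\mu_x$ is the point mass at $x$. The state is then the example itself, and this is the setting of \citet{RT24}. Our lower bounds ignore the learner's guesses, so for point streams they hold with the labeled stream fixed in advance.

\medskip\noindent\textbf{Remark.} We take $\Xcal$ to be standard Borel, let each strategy of Nature use countably many states, and assume that events defined from $\Hcal$ are measurable. For point streams, all measures can be taken discrete and $\Xcal$ can be any set. We will use the following \emph{splitting property}: if a finite measure gives mass at most $w$ to each point of $A$, then $A$ has a countable measurable partition into pieces of mass at most $w$.

\subsection{Online Classification with Predictions}

\begin{definition}[Predictor]\label{def:pred}
A Predictor for $\Zcal_T$ maintains a finite measure $Q_t$ on $\Xcal$, starting from $Q_0=0$. After seeing $s_{1:t}$, it chooses $\rho_t\ge1$ and a measure $b_t$ with $|b_t|\le\rho_t-1$, pays $\log\rho_t$ bits, and sets
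\[
Q_t=\rho_tQ_{t-1}+b_t .
\]
It must ensure that
\begin{equation}\label{eq:cover}
Q_t(A)\ge\min\{1,m_t(A)\}\qquad\text{for every measurable }A\subseteq\Xcal .
\end{equation}
Its cost is the supremum of $\sum_{t\le T}\log\rho_t$ over $\Zcal_T$.
\end{definition}

For point streams, \eqref{eq:cover} just says that $Q_t(\{x_t\})\ge1$ on every round. A complete surprise costs one bit. A guess that was given weight $2^{-j}$ counts as correct once $j$ further bits have been spent, for whatever reason.

Two consecutive updates $(\rho,b)$ and $(\rho',b')$ amount to the single legal update $(\rho\rho',\rho'b+b')$, at the same cost. So a Predictor may update several times in a round.

\subsection{Predictability}\label{sec:examples}

\begin{definition}[Weak predictability]
Let $\Cost(T,\Zcal)$ be the infimum of the costs of Predictors for $\Zcal_T$. The class $\Zcal$ is \emph{weakly predictable} if $\Cost(T,\Zcal)=o(T)$.
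\end{definition}

Adding a measure $b$ costs $\log(1+|b|)$ bits. In particular $1\le\Cost(T,\Zcal)\le T$, and a list of $N$ candidates costs $\log(1+N)$ bits. Here are four examples.
\begin{itemize}
\item \emph{Exact predictions.} Suppose, as in \citet{RT24}, that a forecaster predicts the whole remaining stream, revises it only after an error, and errs at most $k$ times. Cut time into blocks of length $\lceil T/(k+1)\rceil$. At the start of each block and after each error, add the examples predicted for the rest of the block. This gives $\Cost\le2(k+1)\log(2+\frac T{k+1})$. The same holds for $k$ errors in expectation (see Step~1 of Appendix~\ref{app:code}).
\item \emph{Smoothness.} If $\mu_s\le\mu/\sigma$ for a fixed distribution $\mu$, adding $T\mu/\sigma$ once gives $\Cost\le\log(1+T/\sigma)$.
\item \emph{Walks.} For nearest-neighbor walks on $\mathbb Z^n$, listing a box around $x_1$ gives $\Cost=O(n\log 2T)$.
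\item \emph{Small metric error.} If $\Zcal_T=[0,2^{-T}]^T$, the constant forecast has tiny error in every $\ell_p$ norm. Still $\Cost=T$, since Nature can always pick a point of weight zero.
\end{itemize}

\subsection{Offline Learnability}

For $V\subseteq\Hcal$, let $V_{x,y}=\{h\in V:h(x)=y\}$. We say that $V$ \emph{shatters} the empty sequence if $V\ne\emptyset$. It shatters $(z_1,\dots,z_k)$ if there are labels $y\ne y'$ such that $V_{z_1,y}$ and $V_{z_1,y'}$ both shatter $(z_2,\dots,z_k)$. By induction on $k$, shattering is preserved when $V$ is enlarged and when terms of the sequence are deleted.

Let $\Dim(\Hcal)$ be the supremum of the lengths of sequences shattered by $\Hcal$. This is the level-constrained Littlestone dimension of \citet{HRSS24}, who prove that $\Hcal$ is offline learnable if and only if $\Dim(\Hcal)<\infty$. For binary labels it is the VC dimension.

A \emph{threshold class} is a class $\Hcal_f=\{x\mapsto\one\{f(x)\le\theta\}:\theta\in\mathbb Q\}$, where $f:\Xcal\to\mathbb R$ is measurable. Its VC dimension is at most one.

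\section{Tight Rates in the Realizable Setting}

Our main quantitative result relates the cost of forecasting examples to the cost of classifying them.

\begin{theorem}[Realizable rates]\label{thm:rates}
There is a universal constant $c>0$ such that, for every stream class $\Zcal$ and every $T$:
\begin{itemize}
\item[(i)] every class $\Hcal\subseteq\Ycal^\Xcal$ satisfies $\Mis(T,\Hcal,\Zcal)\le4\Dim(\Hcal)\Cost(T,\Zcal)$;
\item[(ii)] some threshold class satisfies $\Mis(T,\Hcal_f,\Zcal)\ge c\Cost(T,\Zcal)$.
\end{itemize}
\end{theorem}

We note three consequences. First, thresholds are the hardest class on every stream class, up to the dimension:
\[
\Mis(T,\Hcal,\Zcal)\le O(\Dim(\Hcal))\cdot\sup_f\Mis(T,\Hcal_f,\Zcal).
\]
The factor $\Dim(\Hcal)$ cannot be improved in general. On unrestricted streams over $N\ge d^2$ points we have $\Cost\le\log(1+N)$, while $d$ independent thresholds on disjoint parts of the domain force $\Omega(d\log N)$ mistakes for large $T$. Second, no other measure of the easiness of $\Zcal$ can replace $\Cost$ in (i) and be smaller by more than a constant factor. Third, the first example of Section~\ref{sec:examples} recovers the bound of \citet{RT24} for VC classes.

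With respect to learnability, we obtain a complete characterization.

\begin{theorem}[Weak predictability is necessary and sufficient]\label{thm:char}
For every stream class $\Zcal$, the following are equivalent.
\begin{itemize}
\item[(a)] $\Zcal$ is weakly predictable.
\item[(b)] $(\Hcal,\Zcal)$ is agnostic online learnable for every offline learnable $\Hcal$.
\item[(c)] $(\Hcal,\Zcal)$ is realizable online learnable for every binary class $\Hcal$ of finite VC dimension.
\item[(d)] $(\Hcal_f,\Zcal)$ is realizable online learnable for every threshold class $\Hcal_f$.
\end{itemize}
For point streams, they are also equivalent to the following.
\begin{itemize}
\item[(e)] For every $\delta>0$ and all large $T$, one can assign a distribution $q_i$ on $\Xcal$ to each prefix $x_{1:i}$ so that, on every stream in $\Zcal_T$, all but $\delta T$ rounds $t$ satisfy
\[
q_{t-\ell}(\{x_t\})\ge2^{-\delta\ell}\qquad\text{for some integer }\ell\text{ with }1/\delta\le\ell<t .
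\]
\end{itemize}
\end{theorem}

The class in Theorem~\ref{thm:rates}(ii) depends on $T$, while the implication from (d) to (a) needs one class that is hard at infinitely many horizons. We construct it in Appendix~\ref{app:char}, where Theorem~\ref{thm:char} is proved. The rest of this section proves Theorem~\ref{thm:rates}.

\subsection{Proof of upper bound (i) in Theorem~\ref{thm:rates}}\label{sec:upper}

Let $d=\Dim(\Hcal)<\infty$. The learner counts shattered sequences, as in \citet{AHHM21} and \citet{HRSS24}, with weights supplied by the Predictor. Let $\Sh_k(V)\subseteq\Xcal^k$ be the set of sequences of length $k$ shattered by $V$. For a finite measure $\Lambda$, put
\[
\Phi(V,\Lambda)=\sum_{k=0}^d\Lambda^k(\Sh_k(V)),\qquad
\Psi(V,\Lambda,x)=\sum_{k=0}^{d-1}\Lambda^k\{z:(x,z)\in\Sh_{k+1}(V)\}.
\]
Here $\Lambda^k$ is the product measure, and $\Lambda^0$ gives mass one to the empty sequence. The potential $\Phi$ is monotone in both arguments, and $\Phi(V,\Lambda)\ge1$ when $V\neq\emptyset$.

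\begin{lemma}\label{lem:potential}
For all finite measures $\Lambda$ and $b$, all $\gamma\ge1$, and all labels $y\ne y'$:
\begin{itemize}
\item[(a)] $\Phi(V,\gamma\Lambda+b)\le(\gamma+|b|)^d\,\Phi(V,\Lambda)$;
\item[(b)] $\Phi(V,\Lambda+b)\ge\Phi(V,\Lambda)+\int\Psi(V,\Lambda,x)\,b(dx)$;
\item[(c)] $\Phi(V_{x,y},\Lambda)+\Phi(V_{x,y'},\Lambda)\le\Phi(V,\Lambda)+(1-\Lambda(\{x\}))\,\Psi(V,\Lambda,x)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), expand $(\gamma\Lambda+b)^k$, and consider a term with $i$ factors $\gamma\Lambda$ and $j$ factors $b$. Deleting the latter coordinates from a shattered sequence leaves a shattered sequence. So this term contributes at most $\gamma^i|b|^j\Lambda^i(\Sh_i(V))$. The total coefficient of $\Lambda^i(\Sh_i(V))$ is
\[
\sum_{j\le d-i}\binom{i+j}j\gamma^i|b|^j\le\sum_{j\le d}\binom dj\gamma^{d-j}|b|^j=(\gamma+|b|)^d .
\]
For (b), keep only the terms $\Lambda^k$ and $b\otimes\Lambda^{k-1}$ of $(\Lambda+b)^k$.

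The left side of (c) is the weight of the sequences shattered by at least one of the two subclasses, plus the weight of those shattered by both. A sequence of the first kind is shattered by $V$ and does not start with $x$. These sequences therefore weigh at most $\Phi(V,\Lambda)-\Lambda(\{x\})\Psi(V,\Lambda,x)$. If $z$ is of the second kind, then $V$ shatters $(x,z)$, so these weigh at most $\Psi(V,\Lambda,x)$.
\end{proof}

Fix a Predictor of cost at most $L$. The learner subtracts from the forecast the mass that has already been used, but stops charging a point once its total mass exceeds one. Formally, let
\[
B_t=\{x:m_t(\{x\})>1\},\qquad \nu_t=\mu_t|_{\Xcal\setminus B_t},\qquad \Lambda_t=2Q_t-\sum_{i\le t}\nu_i .
\]
The measure $\sum_{i\le t}\nu_i$ is at most $m_t$, and it gives each point mass at most one. By \eqref{eq:cover} and the splitting property, it is at most $Q_t$. Hence $\Lambda_t\ge Q_t$, and $\Lambda_t(\{x\})\ge1$ for $x\in B_t$. Define
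\[
\alpha_t(V,x)=\frac{\Psi(V,\Lambda_t,x)}{\Phi(V,\Lambda_t)}\quad\text{if $x\notin B_t$ and $V\ne\emptyset$,}\qquad\alpha_t(V,x)=0\quad\text{otherwise.}
\]

\begin{algorithm}[ht]
\caption{Online learner}\label{alg:learner}
\textbf{Initialize:} $V=\Hcal$.\\
\For{$t=1,\dots,T$}{
Receive $s_t$ and $x_t$, query the Predictor, and form $\Lambda_t$.\\
Predict a label $y$ with $\Phi(V_{x_t,y},\Lambda_t)>\frac12(1+\alpha_t(V,x_t))\Phi(V,\Lambda_t)$, or a fixed default label if there is none.\\
Receive $y_t$ and set $V\leftarrow V_{x_t,y_t}$.
}
\end{algorithm}

By Lemma~\ref{lem:potential}(c), at most one label passes the test in Algorithm~\ref{alg:learner}. So on a mistake,
\begin{equation}\label{eq:halve}
\Phi(V_{x_t,y_t},\Lambda_t)\le\tfrac12\bigl(1+\alpha_t(V,x_t)\bigr)\Phi(V,\Lambda_t).
\end{equation}
Since $Q_{t-1}\le\Lambda_{t-1}$, we also have
\[
\Lambda_t+\nu_t=\Lambda_{t-1}+2(\rho_t-1)Q_{t-1}+2b_t\le(2\rho_t-1)\Lambda_{t-1}+2b_t .
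\]
Moreover, $2\rho_t-1+2|b_t|\le4\rho_t-3\le\rho_t^4$. Parts (b) and (a) of Lemma~\ref{lem:potential} now give, for every $V$,
\begin{equation}\label{eq:growth}
\Bigl(1+\int\alpha_t(V,x)\,\mu_t(dx)\Bigr)\Phi(V,\Lambda_t)\le\Phi(V,\Lambda_t+\nu_t)\le\rho_t^{4d}\,\Phi(V,\Lambda_{t-1}).
\end{equation}

Let $V_t$ be the version space and $M_t$ the number of mistakes after round $t$. By \eqref{eq:halve} and \eqref{eq:growth}, the process
\[
2^{M_t}\,\Phi(V_t,\Lambda_t)\prod_{i\le t}\rho_i^{-4d}
\]
is a supermartingale that starts at one. Realizability gives $\Phi(V_T,\Lambda_T)\ge1$, so $\E\,2^{M_T}\le2^{4dL}$. Jensen's inequality yields $\E M_T\le4dL$. Letting $L$ decrease to $\Cost(T,\Zcal)$ proves (i). \qed

\subsection{Lower bounds}\label{sec:lower}

To make thresholds hard, Nature needs a tree of legal choices in which a \emph{single} example can identify the current node.

\begin{definition}[Code tree]
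A code tree for $\Zcal_T$ has as its nodes the binary strings of length less than some $n$. Each node $v$ carries a possibly empty block of states and a measurable set $S_v\subseteq\Xcal$. The blocks along each root-to-leaf path concatenate to a member of $\Zcal_T$, and the sets $S_v$ are pairwise disjoint. Their union is the \emph{support} of the tree. Let $m_v$ be the sum of the distributions in the block of $v$. For $w\ge1$, put
\[
\score_w=\sum_v2^{-|v|}\min\{1,m_v(S_v)/w\}.
\]
\end{definition}

Let $\Cost_w(T,\Zcal)$ be defined like $\Cost(T,\Zcal)$, with $m_t/w$ in place of $m_t$ in \eqref{eq:cover}. This section uses only $w=1$; larger values are needed in the agnostic setting.

\begin{lemma}[Coding lemma]\label{lem:code}
If $0<L<\Cost_w(T,\Zcal)$, then $\Zcal_T$ has a code tree with $\score_w\ge L/7000$.
\end{lemma}

The proof, given in Appendix~\ref{app:code}, has four steps. We first reduce to a finite linear program. We then read its dual solution as a random stream together with a nonnegative supermartingale for each example. Next, we cut the stream into stages and let each stage claim examples, so that an example's chance of being claimed decays geometrically with the number of stages we look ahead. Finally, we let the stream branch independently at the end of each stage. The decay beats the branching, so most claims are uncontested.

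It remains to turn a code tree into a threshold class. Some care is needed, because an early example may land in the set of a deep node and reveal part of the threshold. A random ordering of the tree makes such examples cause mistakes too.

\begin{lemma}\label{lem:hard}
For every code tree for $\Zcal_T$, there is a measurable function $f$ from its support to $(0,1)$ with the following property. If $f$ is extended measurably to $\Xcal$ using values outside $(0,1)$, then $\Mis(T,\Hcal_f,\Zcal)\ge\score_1/16$.
\end{lemma}

\begin{proof}
Give each node $v$ a bit $\xi_v$. For a string $v$ of length at most $n$, let $\tilde v$ be the string whose $i$th bit is $v_i\oplus\xi_{v_{1:i-1}}$. On $S_v$, let $f$ equal the binary fraction $0.\tilde v1$. Nature draws a uniform $\omega\in\{0,1\}^n$, plays the blocks of the proper prefixes of $\omega$, and labels by the threshold $\theta=0.\tilde\omega1$.

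We help the learner by disclosing a growing prefix $u$ of $\omega$. When the block of $v$ begins, we disclose any bits of $v$ that are still hidden. Call an example \emph{live} if it lies in some $S_{v'}$ with $u\preceq v'$. After the learner's guess on a live example, we disclose bits one at a time until $u\preceq v'$ fails. All states and past labels are then determined by the examples and the disclosed bits. Given this information, the hidden bits remain uniform. The joint law of $\omega$, the examples and the disclosures does not depend on $\xi$.

Consider a live example in $S_{v'}$, and write $\tilde v'=\tilde u\beta$. Its label is $0$ with conditional probability $p=0.\beta1$. So every learner makes at least $\E\sum_{\text{live}}\min\{p,1-p\}$ mistakes in expectation. If the bits $\xi$ are uniform, then so is $\beta$, and $\min\{p,1-p\}$ has mean at least $1/4$. Hence some fixed $\xi$ forces every learner to make $\frac14\E[\#\text{live}]$ mistakes.

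Call a node $v$ on Nature's path \emph{hit} if an example of its block falls in $S_v$. Given that $v$ is on the path, this has probability at least $1-e^{-m_v(S_v)}\ge\frac12\min\{1,m_v(S_v)\}$. Thus $\E[\#\text{hit}]\ge\score_1/2$.

If $v$ is hit, then $\omega_{|v|+1}$ is disclosed by a live example, either the one that hits $v$ or an earlier one. Each live example discloses at most two bits in conditional expectation, since each disclosed bit ends the disclosure with probability at least $1/2$. Therefore $\E[\#\text{live}]\ge\frac12\E[\#\text{hit}]\ge\score_1/4$.
\end{proof}

Lemmas~\ref{lem:code} and~\ref{lem:hard}, with $L=\Cost(T,\Zcal)/2$, prove Theorem~\ref{thm:rates}(ii).

\section{Discussion}

We showed that one forecasting game determines when offline learnability implies online learnability, and gives the rate for the hardest threshold class. We mention two directions that remain open.

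First, Nature controls the states in our model, and the learner sees them. This costs nothing for point streams, but it excludes dynamics driven by hidden or uncontrolled randomness. There the converse can fail. For instance, let $x_t$ be the first $t$ bits of a sequence of fair coins. This process cannot be forecast as in Theorem~\ref{thm:char}(e), yet it can be simulated, so a fixed target in any VC class is learnable \citep{VSGR26}. We do not know the right condition for such processes.

Second, our results are information-theoretic. It would be interesting to obtain comparable guarantees from a given Predictor with an oracle-efficient learner.

\begin{thebibliography}{99}\small
\bibitem[Alon et~al.(2021)]{AHHM21} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. \emph{FOCS}, 2021.
\bibitem[arXiv:2612.37345(2026)]{SST26} \emph{Shattering, stars, and thresholds}. arXiv:2612.37345, 2026.
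\bibitem[Ben-David et~al.(1997)]{BKM97} S.~Ben-David, E.~Kushilevitz, and Y.~Mansour. Online learning versus offline learning. \emph{Machine Learning}, 29, 1997.
\bibitem[Ben-David et~al.(2009)]{BPS09} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem[Blanchard and Kpotufe(2025)]{BK25} M.~Blanchard and S.~Kpotufe. Distributionally-constrained adversaries in online learning. arXiv:2506.10293, 2025.
\bibitem[Blanchard et~al.(2026a)]{BSR26} M.~Blanchard, A.~Shetty, and A.~Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.
\bibitem[Blanchard et~al.(2026b)]{BEGNY26} M.~Blanchard, E.~Edelman, S.~Goel, S.~Narayanan, and J.~Yu. Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.
\bibitem[Block et~al.(2022)]{BDGR22} A.~Block, Y.~Dagan, N.~Golowich, and A.~Rakhlin. Smoothed online learning is as easy as statistical learning. \emph{COLT}, 2022.
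\bibitem[Cesa-Bianchi and Lugosi(2006)]{CBL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Goel et~al.(2023)]{GHMS23} S.~Goel, S.~Hanneke, S.~Moran, and A.~Shetty. Adversarial resilience in sequential prediction via abstention. \emph{NeurIPS}, 2023.
\bibitem[Haghtalab et~al.(2024)]{HRS24} N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis with adaptive adversaries. \emph{Journal of the ACM}, 71(3), 2024.
\bibitem[Hanneke et~al.(2023a)]{HMS23} S.~Hanneke, S.~Moran, and J.~Shafer. A trichotomy for transductive online learning. \emph{NeurIPS}, 2023.
\bibitem[Hanneke et~al.(2023b)]{HMRST23} S.~Hanneke, S.~Moran, V.~Raman, U.~Subedi, and A.~Tewari. Multiclass online learning and uniform convergence. \emph{COLT}, 2023.
\bibitem[Hanneke et~al.(2024)]{HRSS24} S.~Hanneke, V.~Raman, A.~Shaeiri, and U.~Subedi. Multiclass transductive online learning. \emph{NeurIPS}, 2024.
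\bibitem[Littlestone(1988)]{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound. \emph{Machine Learning}, 2, 1988.
\bibitem[Rakhlin et~al.(2011)]{RST11} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning: stochastic, constrained, and smoothed adversaries. \emph{NeurIPS}, 2011.
\bibitem[Raman and Tewari(2024)]{RT24} V.~Raman and A.~Tewari. Online classification with predictions. \emph{NeurIPS}, 2024.
\bibitem[Raman et~al.(2025)]{RXZ25} V.~Raman, S.~Xie, and S.~Zhou. Transductive and learning-augmented online regression. arXiv:2510.03917, 2025.
\bibitem[Sahai and Mitter(2006)]{SM06} A.~Sahai and S.~Mitter. The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I. \emph{IEEE Transactions on Information Theory}, 52, 2006.
\bibitem[Voitovych et~al.(2026)]{VSGR26} S.~Voitovych, A.~Shetty, N.~Golowich, and A.~Rakhlin. Learning with simulators: no regret in a computationally bounded world. arXiv:2606.13576, 2026.
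\bibitem[Yosida and Hewitt(1952)]{YH52} K.~Yosida and E.~Hewitt. Finitely additive measures. \emph{Transactions of the AMS}, 72, 1952.
\end{thebibliography}

\appendix

\section{More Related Works}\label{app:related}

\noindent\textbf{Online Learning with Predictions.} \citet{RT24} prove that exact predictability implies condition (b) of Theorem~\ref{thm:char}. Their lower bound concerns one specially built stream class, whereas ours applies to every stream class. They ask whether $\ell_p$ accuracy can replace exactness. \citet{RXZ25} handle small metric error for Lipschitz regression classes. The last example of Section~\ref{sec:examples} shows that metric accuracy alone does not suffice for classification. \citet{VSGR26} give sufficient conditions in a different model, with a simulator that is close in KL divergence to the law of the whole stream.

\medskip\noindent\textbf{Constrained Adversaries.} \citet{RST11} bound the regret under general constraints by a sequential Rademacher complexity that depends on the hypothesis class. For a memoryless class $\Zcal_T=\Ucal^T$, where $\Ucal$ is a family of distributions, \citet{BK25} characterize the learnable pairs $(\Hcal,\Ucal)$. The closest result to Theorem~\ref{thm:char} is that of \citet{BSR26}, who also use thresholds as test classes. They show that all VC classes are learnable exactly when $\Ucal$ is \emph{generalized smooth}: for some distribution $\mu_0$, $\sup_{\mu\in\Ucal}\mu(A)\to0$ as $\mu_0(A)\to0$. Their learners, unlike ours, do not see the distributions.

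For memoryless classes the two conditions agree. Under generalized smoothness, for each $\varepsilon>0$ there is $N$ such that every $\mu\in\Ucal$ exceeds $N\mu_0$ by mass at most $\varepsilon$. Hence $\Cost\le\log(1+NT)+T\log(1+\varepsilon)$. Otherwise, their proof supplies $\varepsilon>0$ and infinitely many disjoint sets, each of mass at least $\varepsilon$ under some member of $\Ucal$. Giving one set to each node yields a code tree of score at least $\varepsilon T$. For constraints with memory, such sets are not available at will, and Lemma~\ref{lem:code} takes their place.

\medskip\noindent\textbf{Techniques.} Counting shattered sets or sequences to obtain mistake bounds is due to \citet{AHHM21} and \citet{HRSS24}. Weighted counts appear in \citet{GHMS23}, \citet{BEGNY26} and \citet{SST26}; the last contains inequalities of the same kind as Lemma~\ref{lem:potential}. Random tree codes are classical in information theory (see \citealp{SM06}). The experts in Appendix~\ref{app:agn} follow \citet{BPS09} and \citet{HMRST23}.

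\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

We will use only that $|\mu_s|\le1$. So we may replace each $\mu_s$ by $\mu_s/w$ and assume $w=1$.

\subsection*{Step 1: Reduction to a finite linear program}

Let $u$ and $v$ range over the nonempty prefixes of members of $\Zcal_T$. Write $u^-$ for $u$ without its last state, and $\bar m_u$ for the sum of the distributions along $u$. Consider numbers $r_u\in[2^{-L},1]$ and finitely additive set functions $a_u$ with values in $[0,1]$, such that
\begin{equation}\label{eq:linear}
r_u+a_u(\Xcal)\le r_{u^-},\qquad\sum_{v\preceq u}a_v(A)\ge r_u\min\{1,\bar m_u(A)\}\quad\text{for all measurable $A$.}
\end{equation}
Here $r_\emptyset=1$. If the $a_u$ are measures, then $\rho_u=r_{u^-}/r_u$ and $b_u=a_u/r_u$ define a Predictor of cost at most $L$, with $Q_u=\sum_{v\preceq u}a_v/r_u$. (Every Predictor has this form, with $-\log r_u$ the number of bits paid along $u$. Since \eqref{eq:linear} is linear, averaging and Jensen's inequality show that randomization cannot lower the cost.)

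We claim that there is no finitely additive solution either. For a finitely additive $a\ge0$, let $a^c(A)$ be the infimum of $\sum_ia(A_i)$ over countable measurable partitions of $A$. Then $a^c$ is a measure, $a^c\le a$, and $a\mapsto a^c$ is additive \citep{YH52}. The function $A\mapsto\min\{1,\bar m_u(A)\}$ is countably subadditive. So replacing each $a_u$ by $a_u^c$ preserves \eqref{eq:linear}, contradicting $L<\Cost(T,\Zcal)$.

The variables $r_u$ and $a_u(A)$ range over a product of compact intervals. Each constraint, including each instance of finite additivity, is closed and involves finitely many variables. Hence finitely many constraints are already unsatisfiable. They mention only prefixes of a finite set $\Zcal'\subseteq\Zcal_T$, and unions of cells of a finite measurable partition of $\Xcal$. We may treat the cells as points and assume that $\Xcal$ is finite. A code tree for this finite problem is also one for the original problem.

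From now on, $u$ and $v$ are nonempty prefixes of members of $\Zcal'$. Put
\[
\Delta_u(x)=\min\{1,\bar m_u(x)\}-\min\{1,\bar m_{u^-}(x)\}.
\]
This is at most the mass of $x$ under the last state of $u$, and its sum along any path is at most one. Consider the following linear program in $\vartheta\in\mathbb R$ and $r_u,a_u(x)\ge0$, with the multipliers shown on the right:
\[
\begin{array}{lll}
\text{maximize }\vartheta\text{ subject to}&r_u+\sum_xa_u(x)\le r_{u^-}\quad\text{for all }u,&[W_u]\\[3pt]
&\sum_{v\preceq u}\bigl(a_v(x)-r_v\Delta_v(x)\bigr)\ge0\quad\text{for all }u,x,&[y_u(x)]\\[3pt]
&\vartheta\le r_z\quad\text{for all }z\in\Zcal'.&[p_z]
\end{array}
\]
It is feasible and bounded. Since $r$ is nonincreasing along paths, every feasible point satisfies the inequalities \eqref{eq:linear}. The optimal value is therefore less than $2^{-L}$.

\subsection*{Step 2: The dual solution as a random stream}

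Write $\bar y_u=\sum_{v\succeq u}y_v$ and $\langle g,\Delta\rangle=\sum_xg(x)\Delta(x)$. By duality, there are nonnegative multipliers such that
\[
\sum_zp_z=1,\qquad\sum_{|u|=1}W_u<2^{-L},\qquad\bar y_u(x)\le W_u,\qquad\sum_{v:\,v^-=u}W_v\le W_u+\langle\bar y_u,\Delta_u\rangle .
\]
When $u\in\Zcal'$, the left side of the last inequality is replaced by $p_u$. The last two inequalities come from the variables $a_u(x)$ and $r_u$, respectively.

Draw $s_{1:T}$ from $p$. Let $\Fcal_t$ be generated by $s_{1:t}$, with $\Fcal_{T+1}=\Fcal_T$. For $u=s_{1:t}$, let $p(u)$ be the probability of this prefix, and set
\[
U_t=\frac{W_u}{p(u)},\qquad Y_t=\frac{\bar y_u}{p(u)},\qquad\Delta_t=\Delta_u,\qquad g_t=\langle Y_t,\Delta_t\rangle,\qquad U_{T+1}=1 .
\]
For each $x$, the process $(Y_t(x))_{t\le T}$ is a nonnegative supermartingale. The dual constraints become
\begin{equation}\label{eq:dual}
\E U_1\le2^{-L},\qquad Y_t(x)\le U_t,\qquad\E[U_{t+1}\mid\Fcal_t]\le U_t+g_t .
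\end{equation}
As $|\Delta_t|\le1$, we have $g_t\le U_t$. Backward induction from $U_{T+1}=1$ then shows that $U_t>0$.

\subsection*{Step 3: Stages and claim probabilities}

Let $N_t=U_t+\sum_{i<t}g_i$ and $K=576$. Set $\tau_0=1$. Let $\tau_{j+1}$ be the first $t$ with $\tau_j<t\le T$ and $N_t>KN_{\tau_j}$, or $T+1$ if there is none. Then $\tau_T=T+1$. For $0\le j<T$, \emph{stage} $j$ consists of the rounds $\tau_j\le t<\tau_{j+1}$. With sums taken over this stage, define
\[
\Delta^j=\sum_t\Delta_t,\qquad
\psi_j(x)=\frac{\sum_tY_t(x)\Delta_t(x)}{KN_{\tau_j}\,\Delta^j(x)},\qquad
G_j=\langle\psi_j,\Delta^j\rangle=\frac{\sum_tg_t}{KN_{\tau_j}},
\]
where $\psi_j(x)=0$ if $\Delta^j(x)=0$. Every round $t$ of stage $j$ satisfies $Y_t(x)\le N_t$, $\sum_{i\le t}g_i\le N_t$, and $N_t\le KN_{\tau_j}$. Hence $\psi_j(x)$ and $G_j$ lie in $[0,1]$. We prove that
\begin{equation}\label{eq:stages}
\sum_j\E G_j\ge\frac{L\ln2}{2K},\qquad\E[\psi_j(x)\mid\Fcal_{\tau_i}]\le12^{-(j-i+1)}\quad\text{for all $x$ and all $i\le j$.}
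\end{equation}

By \eqref{eq:dual}, $\E[N_{t+1}\mid\Fcal_t]\le N_t+2g_t$. Optional stopping gives
\[
\E[N_{\tau_{j+1}}/N_{\tau_j}\mid\Fcal_{\tau_j}]\le1+2K\,\E[G_j\mid\Fcal_{\tau_j}].
\]
Use $\ln z\le z-1$ and sum over $j$. Since $N_{T+1}\ge1$, we get
\[
2K\sum_j\E G_j\ge\E\ln(N_{T+1}/N_1)\ge-\ln\E U_1\ge L\ln2 .
\]

For the second bound, we may assume $\tau_i\le T$. Let $Y^*=\max_{\tau_i\le t\le T}Y_t(x)/N_{\tau_i}$. The maximal inequality for nonnegative supermartingales gives $\Pr(Y^*\ge\lambda\mid\Fcal_{\tau_i})\le1/\lambda$, so $\E[\sqrt{Y^*}\mid\Fcal_{\tau_i}]\le2$. If stage $j$ is nonempty, then $N_{\tau_j}\ge K^{j-i}N_{\tau_i}$. Therefore
\[
\psi_j(x)\le\sqrt{\psi_j(x)}\le24^{-(j-i+1)}\sqrt{Y^*}.
\]
Taking conditional expectations completes the proof of \eqref{eq:stages}.

\subsection*{Step 4: A random tree code}

We now build a random binary tree with levels $0,\dots,T-1$, and use $v,v'$ for its nodes. A node at depth $j$ holds a sample of the stream up to time $\min\{\tau_{j+1},T\}$. The root draws its sample from $p$. The two children of a node extend its sample independently, according to the conditional law under $p$. The block of a node $v$ at depth $j$ is stage $j$ of its sample. The sample also determines copies $\Delta^v,\psi_v,G_v$ of $\Delta^j,\psi_j,G_j$. Along each root-to-leaf path, the blocks form a stream with law $p$.

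Given all the samples, each node $v$ \emph{claims} each point $x$ independently with probability $\psi_v(x)$. Let $I_v$ be the set it claims. Let $S_v$ consist of the points of $I_v$ that are claimed by no other node of depth at least $|v|$. The sets $S_v$ are disjoint, so we have a code tree.

Fix $v$ at depth $j$, and condition on $I_v$ and on the samples along the path to $v$. Consider $v'\ne v$ at depth $j'\ge j$. Let $i\le j+1$ be the depth of the first node on the path to $v'$ that is not on the path to $v$. The sample of $v'$ is a fresh continuation from time $\tau_i$. By \eqref{eq:stages}, $v'$ claims a given $x$ with probability at most $12^{-k}$, where $k=j'-i+1\ge1$. For a given $k$ we have $j-k+1\le i\le j+1$, and each $i$ accounts for at most $2^k$ nodes. So a point of $I_v$ fails to be in $S_v$ with probability at most
\[
\sum_{k\ge1}(k+1)6^{-k}=\frac{11}{25}<\frac12 .
\]

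Put $Z=\Delta^v(I_v)$. When $Z>0$, concavity gives $\min\{1,\Delta^v(S_v)\}\ge\min\{1,Z\}\,\Delta^v(S_v)/Z$. Hence
\[
\E\min\{1,\Delta^v(S_v)\}\ge\tfrac12\E\min\{1,Z\}.
\]
Given the samples, $Z$ is a sum of independent variables in $[0,1]$, and has mean $G_v\le1$. Its second moment is thus at most $2G_v$. The inequality $\min\{1,z\}\ge z-z^2/4$ gives $\E\min\{1,Z\}\ge\frac12\E G_j$. Finally, $m_v\ge\Delta^v$, so
\[
\E\,\score_1\ge\frac14\sum_j\E G_j\ge\frac{L\ln2}{8K}\ge\frac L{7000}.
\]
Some outcome of the construction attains this score. \qed

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

The implication (a)$\Rightarrow$(b) is Lemma~\ref{lem:agn} below, with $n=T$ and $L=\Cost(T,\Zcal)+1$. Indeed, $L=o(T)$ makes the quantity $\log N$ there $o(T)$. The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are immediate.

\subsection{Proof that (d) implies (a)}

Suppose that (a) fails. By Lemma~\ref{lem:code}, there are $\gamma>0$ and an infinite set $I_0$ of horizons such that each $T\in I_0$ has a code tree with $\score_1\ge\gamma T$. To this tree attach the measure
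\[
\lambda_T(A)=\frac1T\sum_{v:\,m_v(S_v)>0}2^{-|v|}\min\{1,m_v(S_v)\}\frac{m_v(A\cap S_v)}{m_v(S_v)} .
\]
Scores are at most $T$, so $|\lambda_T|\le1$. By concavity, deleting $A$ from every $S_v$ lowers the score by at most $T\lambda_T(A)$.

We select code trees with disjoint supports, for increasing horizons $T$, each of score at least $\gamma T/4$. After $i$ selections, let $E_i$ be the union of the selected supports. We maintain an infinite set $I_i\subseteq I_0$ on which $\lambda_T(E_i)\le\frac\gamma2(1-2^{-i})$.

Choose $k$ with $2^k\gamma/8\ge2^{i+2}/\gamma$. Then choose $T\in I_i$ larger than the earlier horizons and at least $8k/\gamma$. Delete $E_i$ from its tree, which leaves score at least $\gamma T/2$. The nodes of depth less than $k$ contribute at most $k$. So the $2^k$ subtrees rooted at depth $k$ have average score at least $3\gamma T/8$, and each has score at most $T$. At least a $\gamma/8$ fraction of them therefore have score at least $\gamma T/4$.

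These good subtrees number at least $2^{i+2}/\gamma$ and have disjoint supports. For each $T'\in I_i$, one of their supports has $\lambda_{T'}$-mass at most $\gamma2^{-i-2}$. Some subtree works for infinitely many $T'$. Select it, and let $I_{i+1}$ be the set of these $T'$. Prepending the blocks of its ancestors to its root block makes it a code tree for $\Zcal_T$, without lowering its score. This completes the induction.

Let $f_i$ be the function given by Lemma~\ref{lem:hard} for the $i$th selected tree. Set $f=i+f_i$ on the $i$th support, and $f=0$ off all the supports. Since $\Hcal_f=\Hcal_{f-i}$, Lemma~\ref{lem:hard} gives $\Mis(T,\Hcal_f,\Zcal)\ge\gamma T/64$ at every selected horizon. So (d) fails. \qed

\subsection{Proof that (a) and (e) are equivalent for point streams}

Assume (e). Fix $\delta\le1/4$, and put $\gamma=\delta\log(1/\delta)$ and $\rho=2^{\delta+\gamma}$, so that $\rho-1\ge\delta$. On each round $i$, update with $(\rho,(\rho-1)q_i)$. If round $t$ satisfies the condition in (e), then $x_t$ has weight at least
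\[
\delta\rho^\ell2^{-\delta\ell}\ge\delta2^{\gamma/\delta}=1 .
\]
On each other round, pay one more bit to cover $x_t$. Thus $\Cost(T,\Zcal)\le(2\delta+\gamma)T$ for large $T$. Letting $\delta\to0$ gives (a).

Assume (a). Take Predictors of cost $L=o(T)$, and choose distributions $q_i$ with $b_i\le(\rho_i-1)q_i$. Given $\delta$, choose $\eta\in(0,\delta)$ so small that $2(2^\eta-1)<1-2^{\eta-\delta}$. For a round $t$, let $P_\ell$ be the product of the $\rho_i$ over $\max\{0,t-\ell\}<i\le t$. Call $t$ \emph{bad} if $P_\ell>2^{\eta\ell}$ for some $\ell$. Working backwards from $T$, we can cover the bad rounds by disjoint intervals, in each of which more than $\eta$ bits are paid per round. So at most $L/\eta$ rounds are bad, which is at most $\delta T$ for large $T$.

Suppose that $t$ is not bad but violates the condition in (e). Then $q_{t-\ell}(\{x_t\})\le2\cdot2^{-\delta\ell}$ for all $0\le\ell<t$, since this bound is trivial when $\ell<1/\delta$. Hence
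\[
Q_t(\{x_t\})\le2\sum_{\ell\ge0}(P_{\ell+1}-P_\ell)2^{-\delta\ell}
=2(2^\delta-1)\sum_{\ell\ge1}(P_\ell-1)2^{-\delta\ell}
\le\frac{2(2^\eta-1)}{1-2^{\eta-\delta}}<1 .
\]
The equality is summation by parts, and the next step substitutes $P_\ell\le2^{\eta\ell}$. This contradicts \eqref{eq:cover}. \qed

\section{Nearly Tight Rates in the Agnostic Setting}\label{app:agn}

A node of a code tree that receives $w$ examples in its own set yields only a constant number of mistakes, but regret of order $\sqrt w$. This suggests the quantity
\[
\Gamma(T,\Zcal)=\max_{w\in\{1,\dots,2T\}}\sqrt w\,\Cost_w(T,\Zcal).
\]

\begin{theorem}[Agnostic rates]\label{thm:agn}
For every stream class $\Zcal$ and every $T$, with universal implied constants:
\begin{itemize}
\item[(i)] every class $\Hcal\subseteq\Ycal^\Xcal$ satisfies $\Reg(T,\Hcal,\Zcal)=O\bigl(\sqrt{\Dim(\Hcal)}\,\Gamma(T,\Zcal)\log^2(2T)\bigr)$;
\item[(ii)] some threshold class satisfies $\Reg(T,\Hcal_f,\Zcal)=\Omega(\Gamma(T,\Zcal))$.
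\end{itemize}
\end{theorem}

Let $d=\Dim(\Hcal)$. The cases $d=0$ and $d=\infty$ are trivial, so we exclude them. The upper bound splits the examples among several learners. We therefore allow $|\mu_t|<1$, where the missing mass means that no example arrives. Inequalities \eqref{eq:halve} and \eqref{eq:growth} remain valid, and we set $\alpha_t=0$ on empty rounds.

\subsection{From a Predictor to a regret bound}

\begin{lemma}\label{lem:agn}
Suppose that some Predictor has cost at most $L$, and that $\sum_t|\mu_t|\le n$ on every stream. Let $N=\sum_{i\le10dL}\binom Ti$. Then some learner has expected regret at most $\sqrt{n\ln N}+17dL+2\log N$.
\end{lemma}

\begin{proof}
For each $J\subseteq\{1,\dots,T\}$ with $|J|\le10dL$, let expert $J$ run Algorithm~\ref{alg:learner} but update its version space only on rounds in $J$. Write $V^J_t$ for this version space, and $\alpha^J_t=\alpha_t(V^J_{t-1},x_t)$. By \eqref{eq:growth}, the variable
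\[
Z^J=2^{-4dL}\,\Phi(V^J_T,\Lambda_T)\prod_{t\le T}(1+\alpha^J_t)
\]
has expectation at most one.

Fix an outcome of the game and a best hypothesis $h$ in hindsight. Build $J$ round by round, including $t$ when $h(x_t)=y_t$, the expert errs, and $\alpha^J_t\le1/2$. Then $h$ stays in the version space, so the potential stays at least one. By \eqref{eq:halve}, each update multiplies the potential by at most $3/4$. By \eqref{eq:growth}, its total growth is at most $2^{4dL}$. Hence $|J|\le4dL/\log(4/3)\le10dL$, and $J$ is one of our experts.

On every other round where this expert errs and $h$ does not, we have $\alpha^J_t>1/2$. If there are $k$ such rounds, then $(3/2)^k\le2^{4dL}\sum_{J'}Z^{J'}$. Jensen's inequality gives
\[
\E k\le\frac{4dL+\log N}{\log(3/2)}\le7dL+2\log N .
\]
So the best expert makes at most $17dL+2\log N$ more mistakes than $h$, in expectation.

Exponential weights with rate $\eta$ has regret at most $\ln N/\eta+\eta n'/8$ against $N$ experts over $n'$ rounds \citep[Theorem~2.2]{CBL06}. Run it on the nonempty rounds, whose expected number is at most $n$, and optimize $\eta$.
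\end{proof}

\subsection{Proof of upper bound (i) in Theorem~\ref{thm:agn}}

A Predictor at scale $w$ covers only a $1/w$ fraction of the mass. We convert it into one that covers the full mass outside a small exceptional region.

\begin{lemma}\label{lem:scale}
Let $L>\Cost_w(T,\Zcal)$. There are sets $E_t$, determined by $s_{1:t}$, such that $\sum_t\mu_t(E_t)\le(2L+1)w$ on every stream, and the restricted measures $\mu_t|_{\Xcal\setminus E_t}$ have a Predictor of cost at most $L+2L\log(4w)$.
\end{lemma}

\begin{proof}
Take a Predictor $Q$ at scale $w$ with cost at most $L$. Time $0$ is a \emph{checkpoint}, and so is any time at which the product of the $\rho_i$ since the previous checkpoint exceeds $3/2$. There are at most $2L$ checkpoints after time $0$.

Define $Q'$ to change only at checkpoints. If the combined update of $Q$ since the previous checkpoint is $(\rho,b)$, then $Q'$ makes the legal update $(4w\rho,4wb)$. This has the stated cost. By induction, $Q'_t\ge4wQ_{t'}$, where $t'$ is the last checkpoint up to time $t$. Also $Q_t\le\frac32Q_{t'}+b$ for a measure $b$ of mass at most $1/2$. Therefore
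\begin{equation}\label{eq:scale}
\min\{w,m_t(A)\}\le wQ_t(A)\le\tfrac38Q'_t(A)+w\,b(A)\qquad\text{for all }A .
\end{equation}

Let $E_t$ be the set of $x$ such that $Q'_t(\{x\})<1$ and the density of $m_t$ at $x$ exceeds that of $Q'_t$. Densities are taken with respect to a dominating measure, and pointwise statements below hold almost everywhere.

We check \eqref{eq:cover} for the restricted measures. It is clear if $A$ contains a point with $Q'_t(\{x\})\ge1$. At any other point $x$, let $i\le t$ be the last time with $x\notin E_i$, or $i=0$ if there is none. The total density of the restricted measures at $x$ is at most that of $m_i$, hence at most that of $Q'_i\le Q'_t$.

By \eqref{eq:scale}, each $x\in E_t$ has $m_t(\{x\})<w$, because $\frac38+\frac w2<w$. Split $E_t$ into pieces of $m_t$-mass at most $w$, and sum \eqref{eq:scale} over the pieces. This gives
\[
m_t(E_t)\le\tfrac38Q'_t(E_t)+\tfrac w2\le\tfrac38m_t(E_t)+\tfrac w2,
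\]
so $m_t(E_t)\le w$. From one checkpoint until just before the next, $Q'$ is constant and the sets $E_t$ increase. Each of these at most $2L+1$ periods thus contributes at most $w$ to $\sum_t\mu_t(E_t)$.
\end{proof}

Let $w$ range over the powers of two up to the first one, $w^*$, that is at least $T$. Put $L_w=\Cost_w(T,\Zcal)+1$, which is nonincreasing in $w$. For $w\ge2$, let $E^w_t$ be the sets given by Lemma~\ref{lem:scale} with $L=L_w$, and let $E^1_t=\emptyset$. Send $x_t$ to the learner indexed by the largest $w$ with $x_t\notin E^w_t$.

For $w<w^*$, learner $w$ receives only examples in $E^{2w}_t$, so their total mass is at most $n_w=6wL_w$. The same bound holds for $w^*$, since $w^*\ge T$. Learner $w$ receives only examples outside $E^w_t$, so its measures have a Predictor of cost $O(L_w\log2T)$. (Formally, we regard the prefix $s_{1:t}$ as the state.)

Let $\kappa_w=dL_w\log^2(2T)$. By Lemma~\ref{lem:agn}, learner $w$ has regret $O(\sqrt{n_w\kappa_w}+\kappa_w)$. Its regret is also at most $n_w$, and so it is
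\[
O(\sqrt{n_w\kappa_w})=O\bigl(\sqrt{dw}\,L_w\log2T\bigr).
\]
Every Predictor satisfies $1+|Q_T|\le\prod_t\rho_t$. Hence $\Cost_T(T,\Zcal)\ge1$ and $\Gamma\ge\sqrt T$, which gives $\sqrt wL_w\le3\Gamma$. The overall regret is at most the sum of the regrets of the $O(\log2T)$ learners. This proves (i). \qed

\subsection{Proof of lower bound (ii) in Theorem~\ref{thm:agn}}

Fix $w$ attaining the maximum in $\Gamma$. By Lemma~\ref{lem:code}, there is a code tree with $\score_w\ge\Cost_w(T,\Zcal)/14000$. Let $f$ equal the binary fraction $0.v1$ on $S_v$, and $0$ off the support.

Nature labels every example by a fair coin, so any learner makes $T/2$ mistakes in expectation. It starts at the root. After playing the block of $v$, it considers the $n_v$ examples of this block that fell in $S_v$, and moves to the child named by their majority label. Ties are broken by a fresh coin. The resulting string $\omega$, including a last bit chosen at the leaf, is uniform.

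The threshold $\theta=0.\omega1$ gives each set $S_v$ on the path its majority label. The labels of all other examples are independent of $\omega$ and of the examples, so on those this threshold errs with probability $1/2$. A sum of $k$ random signs has expected absolute value at least $\sqrt{k/3}$. The regret is therefore at least
\[
\frac1{2\sqrt3}\sum_v2^{-|v|}\,\E[\sqrt{n_v}\mid v\text{ is reached}].
\]
Given that $v$ is reached, $n_v$ is a sum of independent indicators, with mean $m=m_v(S_v)$ and second moment at most $m+m^2$. By H\"older's inequality,
\[
\E\sqrt{n_v}\ge\frac m{\sqrt{1+m}}\ge\frac{\min\{m,w\}}{\sqrt{2w}} .
\]
So the regret is at least $\sqrt w\,\score_w/5=\Omega(\Gamma(T,\Zcal))$. \qed

\end{document}
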